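# On Calibration, Consistency and the Over-parameterization Threshold in Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned metric is usually judged by the classifier trained on top of it. Zhou (2021) observed that this classifier need not deteriorate when the metric has more parameters than there are examples, and asked why. We study his example, LogDet metric learning with one parameter per pair constraint, in infinite dimension and with noisy labels. First, we prove that the excess classification risk of a simple distance-based rule is at most a constant times the fourth root of the excess metric risk. This holds for every distribution, and the exponent is optimal. Second, we show that $m$ constraints behave like an explicit effective number $\mathcal N(m)$ of parameters. When $\mathcal N(m)=o(n)$, a kernel SVM trained on the same $n$ examples approaches the Bayes risk, at a regularization level that does not depend on the distribution. Third, we determine where over-parameterization becomes harmful. It is harmless for all distributions if and only if $m=O(n)$. For Matérn features of smoothness $\nu$ in dimension $d$, the threshold is $n^{1+2\nu/d}$.

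## 1 Introduction

Metric learning transforms the features so that pairs with equal labels become close and pairs with different labels become distant. A classifier is then fitted to the transformed sample. A standard method for the first stage is information-theoretic metric learning (ITML; Davis et al., 2007), which minimizes a LogDet divergence subject to pair constraints. Its solution has one dual parameter per constraint, so $n$ examples can support order $n^2$ parameters.

This procedure raises two questions. The first is whether a small metric risk implies a small classification risk, which Bellet et al. (2013) describe as largely open. The second is due to Zhou (2021). He viewed ITML as a model for the representation layers of a deep network, and suggested that parameters spent on a feature transformation may not cause overfitting in the way that parameters of a classifier do.

The closest work is Anonymous (2027). It bounds classification risk through the local variation of the loss over a partition of the input space. It also proves that ITML followed by an SVM has vanishing error with $\Theta(n^2)$ constraints. That result assumes a fixed dimension and a metric that satisfies every population constraint. The learned matrix therefore has a bounded number of entries, and there is no label noise to overfit. Its authors also point out that the same rate holds without metric learning.

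We remove both assumptions. The features lie in an infinite-dimensional Hilbert space, the labels may be noisy, and both stages use the same sample. Our contributions are the following.

- We prove a distribution-free calibration inequality from metric risk to classification risk, with optimal exponent $1/4$ (Theorem 3.3).
- We prove Bayes consistency of ITML followed by a kernel SVM whenever the effective parameter count is $o(n)$. The classifier norm needed for a given accuracy is the same for all distributions, which no fixed metric achieves (Theorem 4.3).
- We show that the transformation can cause overfitting even when the classifier has fixed capacity. We find the exact distribution-free condition on the number of constraints, and the threshold for Matérn features (Theorems 4.4 and 4.5).

Section 2 fixes notation. Section 3 treats calibration, and Section 4 treats the number of constraints. Section 5 reviews related work and Section 6 concludes. The appendices contain the proofs.

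## 2 Preliminaries and Notations

Let $(X,Y)$ have law $\mu$, with $Y\in\{-1,+1\}$, input marginal $\mu_X$, and $\eta(x)=\mathbb E[Y\mid X=x]$. A prime denotes an independent copy, so $\eta'=\eta(X')$. The misclassification risk is $R_{01}$ and the Bayes risk is $R_{01}^*$. We write $[t]_+=\max\{t,0\}$, and $\operatorname{clip}$ for projection onto $[-1,1]$. Hilbert spaces are separable and learning rules are measurable.

Fix thresholds $0<u<l$ and put $\varphi(t)=t-\log t-1$. After its slack variables are eliminated, ITML charges a pair at squared distance $q$ the loss $\ell_{YY'}(q)$, where

$$\ell_{+1}(q)=\varphi(\max\{1,q/u\}),\qquad \ell_{-1}(q)=\varphi(\min\{1,q/l\}).$$

With $\chi=(\ell_{+1}+\ell_{-1})/2$ and $\psi=(\ell_{+1}-\ell_{-1})/2$, the metric risk of a squared distance $q(x,x')$ is

$$\mathcal L_d(q)=\mathbb E\,\ell_{YY'}(q(X,X'))=\mathbb E\big[\chi(q)+\eta\eta'\psi(q)\big].$$

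Let $\mathcal Q$ be the set of functions

$$q(x,x')=\|F(x)-F(x')\|^2+r(x)+r(x'),\tag{1}$$

where $F$ is a square-integrable map into a Hilbert space and $r\ge0$ is integrable. The *residual variance* $r$ describes a component that points in a different orthogonal direction for each input. When $\mu_X$ has no atoms, such components are limits of ordinary embeddings. We put $\mathcal L_d^*=\inf_{q\in\mathcal Q}\mathcal L_d(q)$.

## 3 Calibration in Metric Learning

This section compares the two risks at the population level, with no assumption on $\mu$. The proofs are in Appendix A.

### 3.1 The energy score

One way to classify with a metric is to ask which label would give the query the smaller average pair loss. This is the idea of the energy-based rule of Weinberger & Saul (2009). We allow a free threshold and a margin.

**Definition 3.1 (Energy score).** The energy score of $q$ is $s_q(x)=-\mathbb E[Y'\psi(q(x,X'))]$. Its excess error at margin $\tau\ge0$ is

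$$e_\tau(q)=\inf_{b\in\mathbb R}\mathbb E\Big[|\eta(X)|\,\mathbf 1\big\{\operatorname{sign}(\eta(X))\,(s_q(X)-b)\le\tau\big\}\Big].$$

In particular, $\inf_b R_{01}(s_q-b)-R_{01}^*\le e_0(q)$.

Calibration is normally proved by minimizing the conditional loss at each point. That method is unavailable here, because the pointwise minimizer need not be a Hilbertian distance.

**Proposition 3.2.** *Put $a_0=(1/u+1/l)/2$ and $a_1=(1/u-1/l)/2$. The conditional pair loss is minimized by $q^\circ=1/(a_0+a_1\eta\eta')$. If $\eta(X)$ is uniform on $\{-t,0,t\}$ with $0<t<1$, then no member of $\mathcal Q$ equals $q^\circ$ almost everywhere.*

### 3.2 Calibration guarantee

**Theorem 3.3 (Calibration).** *Let $q\in\mathcal Q$ satisfy $0<\inf q\le\sup q<\infty$. For every distribution $\mu$ and every $\tau\ge0$,*

$$e_\tau(q)\le\frac{9}{(1-u/l)^{3/2}}\,\big(\mathcal L_d(q)-\mathcal L_d^*+\tau\big)^{1/4}.\tag{2}$$

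The constant does not depend on the bounds for $q$, the dimension, the class proportions, or the noise. Thus every nearly optimal metric separates the two Bayes decision regions with a margin.

The proof does not identify the optimal metric. If every threshold makes many errors, we select a population of misordered points with balanced labels and move a fraction of it to its barycenter. This turns its spread into residual variance. We then exchange part of that variance for a new coordinate proportional to $\eta$. The exchange preserves the distances from the moved points to all other points, and it lowers the loss among the moved points. Because the loss is logarithmic at short distances, the gain does not shrink when the available variance is small.

### 3.3 Examples

**Example 3.4 (The exponent is optimal).** Let $\eta(X)=\pm t$ with equal probabilities, where $t^2\le1/2$, and let $q\equiv1/a_0$. The score is constant, so every threshold has excess risk $t/2$. On the other hand,

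$$\mathcal L_d(q)-\mathcal L_d^*\le\mathcal L_d(q)-\mathcal L_d(q^\circ)=\mathbb E\,\varphi(1+a_1\eta\eta'/a_0)\le t^4.$$

**Example 3.5 (Arbitrary representations).** Let $q=\|f(x)-f(x')\|^2$ for any measurable Hilbert-valued $f$. For $M\ge1$ put

$$T_Mq=\frac1M+\frac{Mq}{M+q}.$$

Then $T_Mq$ belongs to $\mathcal Q$, takes values in $[1/M,M+1]$, and satisfies

$$\ell_{\pm1}(T_Mq)\le\ell_{\pm1}(q)+\frac{l+1/u}{M}.\tag{3}$$

So Theorem 3.3 applies to every learned representation, at an arbitrarily small cost in metric risk.

## 4 The Over-parameterization Threshold

We now apply Section 3 to Zhou's question. The proofs are in Appendix B.

### 4.1 Learning setting

Let $X$ lie in the unit ball of a Hilbert space $\mathcal H$. We call $\mu$ *regular* if

- continuous affine functions are dense in $L^2(\mu_X)$, and
- $\mathbb E\,\big|\log\|X-X'\|\big|<\infty$.

The first condition says that the features are universal. The second makes the loss of the initial metric finite. Neither restricts the labels.

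Let $\mathcal A$ be the set of positive definite operators $A$ such that $A-I$ has finite rank. Put $q_A(x,x')=\langle x-x',A(x-x')\rangle$, and let $D_{\rm ld}(A)$ be the sum of $\varphi$ over the eigenvalues of $A$. Given $n\ge2$ independent examples, choose a uniformly random set $E$ of $m=m_n\le\binom n2$ index pairs. For fixed $\gamma>0$, sum-slack ITML returns

$$\widehat A=\operatorname*{argmin}_{A\in\mathcal A}\ D_{\rm ld}(A)+\gamma\sum_{\{i,j\}\in E}\ell_{Y_iY_j}(q_A(X_i,X_j)).\tag{4}$$

This is the kernel form of the sum-slack program studied by Anonymous (2027). Its solution is the identity on the orthogonal complement of the data (Jain et al., 2012), and it has $m$ dual parameters. We write $\widehat q=q_{\widehat A}$.

The classifier is an SVM on the transformed sample $(\widehat A^{1/2}X_i,Y_i)$. It minimizes the average hinge loss of $g+b$ plus $\lambda\|g\|^2/2$, where $b\in\mathbb R$ and $g$ lies in the reproducing kernel Hilbert space (RKHS) of $k(\|v-v'\|^2)$. We assume

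$$k(q)=\int_0^\infty e^{-tq}\,\Lambda(dt)$$

for a probability measure $\Lambda$ that charges every open subinterval of $(0,\infty)$. Laplace, Matérn and rational quadratic kernels all qualify. Let $\mathcal E_n(\lambda)$ be the expected excess misclassification risk of the two-stage procedure.

**Definition 4.1.** The budgets $(m_n)$ are *harmless* for $\mu$ if $\lim_{\lambda\to0}\limsup_{n\to\infty}\mathcal E_n(\lambda)=0$.

The order of limits fixes the capacity of the classifier while the transformation grows, so any overfitting comes from the transformation. Harmless budgets give Bayes consistency along a suitable sequence $\lambda_n\to0$.

### 4.2 Effective parameters and classification risk

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the covariance of $X$. Define the effective parameter count and the approximation error by

$$\mathcal N(m)=\sum_j\min\{1,m\sigma_j\},\qquad \alpha(m)=\inf_{A\in\mathcal A}\Big\{\mathcal L_d(q_A)+\frac{D_{\rm ld}(A)}{\gamma m}\Big\}-\mathcal L_d^*.$$

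Since $\sum_j\sigma_j\le1$, dominated convergence gives $\mathcal N(m)=o(m)$.

**Proposition 4.2 (Metric risk).** *Let $\mu$ be regular and put $\Delta_n=(1+\mathcal N(m))/\min\{m,n\}$. Then $\alpha(m)\downarrow0$ as $m\to\infty$, and for every $M\ge1$,*

$$\mathbb E\,\mathcal L_d(T_M\widehat q)-\mathcal L_d^*\le\alpha(m)+\frac{l+1/u}{M}+cM^4\Delta_n^{1/4},\tag{5}$$

*where $c$ depends only on $u,l,\gamma$.*

Additional pairs lower the approximation error. Their statistical cost is governed by $\mathcal N(m)$, which can be far smaller than $m$.

**Theorem 4.3 (Consistency).** *There is a function $\omega$, depending only on $u,l,k$, with $\omega(\lambda)\to0$ as $\lambda\to0$, such that the following holds. If $\mu$ is regular, $m_n\to\infty$ and $\mathcal N(m_n)=o(n)$, then*

$$\limsup_{n\to\infty}\mathcal E_n(\lambda)\le\omega(\lambda)\qquad\text{for every }\lambda>0.$$

The uniformity of $\omega$ shows what metric learning contributes. Under a fixed metric, an RKHS ball is compact in $L^2(\mu_X)$, so it cannot fit sufficiently finely interleaved classes with a margin. After ITML, one value of $\lambda$ achieves a given limiting accuracy for every regular distribution.

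### 4.3 Over-parameterization with and without overfitting

**Theorem 4.4 (Distribution-free threshold).** *Budgets $m_n\to\infty$ are harmless for every regular distribution if and only if $m_n=O(n)$.*

Any constant number of parameters per example is therefore safe. Any unbounded number, however slowly it grows, overfits some fixed distribution. Smooth features tolerate much larger budgets.

**Theorem 4.5 (Threshold for Matérn features).** *Let $Z$ have a density on $[0,1]^d$ bounded above and away from zero. Let $X$ be the image of $Z$ under the feature map of a normalized Matérn kernel of smoothness $\nu>0$, and put $\beta=1+2\nu/d$.*

*(a) If $m_n\to\infty$ and $m_n/n^\beta\to0$, the budgets are harmless for every conditional law of $Y$.*

*(b) Suppose that, on some subcube, $\mathbb P(Y=-1\mid Z)$ stays in a compact subinterval of $(0,1/2)$. If $m_n/n^\beta\to\infty$, there are $c,\lambda_0>0$ such that $\liminf_n\mathcal E_n(\lambda)\ge c$ for all $\lambda\in(0,\lambda_0]$.*

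When $2\nu>d$, all $\binom n2$ constraints are harmless under any label noise. This proves Zhou's observation in a model with infinitely many free parameters. For Laplace features with $d\ge2$, the observation holds below $n^{1+1/d}$ constraints and fails above that number.

*Remark 4.6 (Hard constraints and affine classifiers).* With hard constraints and $2\nu<d$, the conclusion of Theorem 4.5(b) holds as soon as $m_n/n\to\infty$. With hard constraints on all pairs, it also holds for the affine SVM. In the other direction, under the hypotheses of Theorem 4.3, the affine SVM with fixed $\lambda$ has a vanishing generalization gap for the loss $1-Y\operatorname{clip}(\cdot)$. Appendix B.7 verifies these statements.

## 5 Related Work

**Generalization of metrics and resultant classifiers.** Jin et al. (2009), Verma & Branson (2015) and Cao et al. (2016) bound generalization gaps through dimensions or matrix norms. Palias & Kabán (2023) use an intrinsic dimension. Balcan et al. (2008), Bellet et al. (2012) and Guo & Ying (2014) bound the risk of a similarity-based linear classifier by a similarity loss. These results, like those of Anonymous (2027), do not compare the risk after ITML with a nonzero Bayes risk.

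**Calibration.** Comparison inequalities for surrogate losses go back to Zhang (2004) and Bartlett et al. (2006). Bao et al. (2022) treat pairwise supervision when the similarity is a product of two scalar scores. Theorem 3.3 concerns Hilbertian distances of any rank, and a loss whose pointwise optimum can be infeasible.

**Effective dimension and interpolation.** Up to a factor of two, $\mathcal N(m)$ is the effective dimension of ridge regression with penalty $1/m$ (Caponnetto & De Vito, 2007). Our complexity bound reduces distances to random one-dimensional projections, a device that Arvanitakis et al. (2026) also use for triplets. Rakhlin & Zhai (2019), Buchholz (2022) and Haas et al. (2023) prove inconsistency of kernel interpolation and related estimators in regression. We borrow their use of bump functions and Sobolev regularity. Here the interpolating object is a metric, and the classifier keeps a fixed regularization.

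## 6 Conclusion

The LogDet pair loss is calibrated for classification, with optimal exponent $1/4$. As a result, ITML makes every regular problem solvable by a classifier of universally bounded norm, provided its effective parameter count is $o(n)$. Parameters in the transformation can still cause overfitting. The safe budget is exactly $O(n)$ in general, and its threshold is $n^{1+2\nu/d}$ for Matérn features.

We have not decided the boundary case $m_n\asymp n^\beta$ or optimized the exponents in (5). We also have not proved Bayes consistency for affine or single-bandwidth Gaussian classifiers, or treated more than two classes.

## References

Anonymous. On metric robustness, generalization and over-parameterization. Under review at ICLR, 2027.

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68, 1950.

D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.

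M.-F. Balcan, A. Blum, and N. Srebro. Improved guarantees for learning via similarity functions. *COLT*, 2008.

H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. *AISTATS*, 2022.

P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 101, 2006.

A. Bellet, A. Habrard, and M. Sebban. Similarity learning for provably accurate sparse linear classification. *ICML*, 2012.

A. Bellet, A. Habrard, and M. Sebban. A survey on metric learning for feature vectors and structured data. arXiv:1306.6709, 2013.

S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102, 2016.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7, 2007.

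J. Davis, B. Kulis, P. Jain, S. Sra, and I. Dhillon. Information-theoretic metric learning. *ICML*, 2007.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34, 1980.

Z.-C. Guo and Y. Ying. Guaranteed classification via regularized similarity learning. *Neural Computation*, 26, 2014.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

P. Jain, B. Kulis, J. Davis, and I. Dhillon. Metric and kernel learning using a linear transformation. *JMLR*, 13, 2012.

R. Jin, S. Wang, and Y. Zhou. Regularized distance metric learning: Theory and algorithm. *NeurIPS*, 2009.

E. Palias and A. Kabán. Compressive Mahalanobis metric learning adapts to intrinsic dimension. arXiv:2309.05751, 2023.

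A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. *NeurIPS*, 2015.

K. Weinberger and L. Saul. Distance metric learning for large margin nearest neighbor classification. *JMLR*, 10, 2009.

T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 32, 2004.

Z.-H. Zhou. Why over-parameterization of deep neural networks does not overfit? *Science China Information Sciences*, 64, 2021.

## A Proofs for Section 3

### A.1 Properties of the loss

The derivatives of the losses are $\ell_{+1}'(q)=[1/u-1/q]_+$ and $\ell_{-1}'(q)=-[1/q-1/l]_+$. For $t\in[-1,1]$ put

$$L_t=\chi+t\psi=\tfrac{1+t}2\ell_{+1}+\tfrac{1-t}2\ell_{-1}.$$

Almost everywhere, $0\le L_t''\le q^{-2}$ and $\chi''\ge q^{-2}/2$. The first-order Taylor remainder of $-\log$ at $p$ is $\varphi(q/p)$. Comparing second derivatives therefore gives

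$$L_t(q)-L_t(p)-L_t'(p)(q-p)\le\varphi(q/p),\qquad \chi(q)-\chi(p)-\chi'(p)(q-p)\ge\tfrac12\varphi(q/p).\tag{6}$$

Put $\kappa=(1-u/l)/2$ and $\psi_1(q)=\psi(q)-q/(2u)$. From $2q\psi'(q)=[q/u-1]_++[1-q/l]_+$ we obtain

$$q\psi'(q)\ge\kappa,\qquad |q\psi_1'(q)|\le\tfrac12\qquad(q>0).\tag{7}$$

We also use

$$\varphi(1-x)\le x^2\quad(|x|\le\tfrac12),\qquad a|\log t|\le\varphi(t)+a^2\quad(0\le a<1).\tag{8}$$

The second inequality holds because $\sup_{t>0}\{\pm a\log t-\varphi(t)\}=(1\pm a)\log(1\pm a)\mp a\le a^2$.

Finally, suppose $h$ is bounded with mean zero under a law $\pi$, and $q$ has the form (1). Expanding the square gives

$$\mathbb E_{\pi\otimes\pi}[hh'q]=-2\|\mathbb E_\pi[hF]\|^2\le0.\tag{9}$$

### A.2 Proof of Proposition 3.2

On $[u,l]$ we have $L_t'(q)=a_0+a_1t-1/q$. This vanishes at $1/(a_0+a_1t)\in[u,l]$, which is a global minimum by convexity.

For the stated distribution, take $h=\eta^2-\mathbb E\eta^2$. Then

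$$\mathbb E[hh'q^\circ]=\frac1{a_0}\sum_{j\ge0}(-a_1/a_0)^j\,(\mathbb E[h\eta^j])^2.$$

The odd terms vanish and the term $j=2$ is positive. So the sum is positive, whereas (9) holds for every member of $\mathcal Q$. ∎

### A.3 Proof of Theorem 3.3

Write $s=s_q$ and $e=e_\tau(q)$, and assume $e>0$.

**A balanced set of errors.** Put

$$G_+(b)=\mathbb E\big[[\eta]_+\mathbf 1\{s\le b+\tau\}\big],\qquad G_-(b)=\mathbb E\big[[-\eta]_+\mathbf 1\{s\ge b-\tau\}\big].$$

Then $G_++G_-\ge e$ everywhere, and $G_+(-\infty)=G_-(\infty)=0$. The sets $\{G_+\ge e/2\}$ and $\{G_-\ge e/2\}$ are closed, nonempty, and cover $\mathbb R$. Hence they share a point $b$. Define

$$w=\frac{e}{2G_+(b)}\mathbf 1\{\eta>0,\ s\le b+\tau\}+\frac{e}{2G_-(b)}\mathbf 1\{\eta<0,\ s\ge b-\tau\}.$$

This weight takes values in $[0,1]$ and satisfies

$$\mathbb E[w\eta]=0,\qquad \mathbb E[w|\eta|]=e,\qquad \mathbb E[w\eta s]=\mathbb E[w\eta(s-b)]\le\tau e.$$

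Let $p=\mathbb Ew$, $\pi=w\mu_X/p$ and $V=\mathbb E_\pi\eta^2$. Then $\mathbb E_\pi\eta=0$ and $p\pi\le\mu_X$. Cauchy–Schwarz gives $pV\ge e^2$.

**The competing metric.** Write $q$ as in (1), and put

$$\bar F=\mathbb E_\pi F,\qquad \bar r=\mathbb E_\pi\big[\|F-\bar F\|^2+r\big],\qquad \rho(x')=\mathbb E_{X\sim\pi}\,q(X,x').$$

Thus $\rho(x')=\|\bar F-F(x')\|^2+\bar r+r(x')$, and $\bar q:=\mathbb E_\pi\rho=2\bar r>0$.

Add one coordinate to the embedding space. An *unmoved* point has position $(F(x),0)$ and residual variance $r(x)$. A *moved* point has position $(\bar F,\sqrt{\kappa\bar r/2}\,\eta(x))$ and residual variance $\bar r(1-\kappa\eta(x)^2/2)$.

By (1), the squared distance from a moved point to an unmoved point $x'$ is $\rho(x')$. The squared distance between two moved points is

$$q_1=\bar q\,(1-\kappa\eta\eta'/2).$$

Move each point independently with probability $\delta w(x)$, where $\delta=\kappa^2/3$. The expected squared distance belongs to $\mathcal Q$: take the mean position, and add the variance of the position to the mean residual variance. By convexity, its risk is at most the expected loss of the randomized embedding. Expanding that loss in $\delta$ gives

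$$\mathcal L_d^*\le\mathcal L_d(q)+2\delta\,\Gamma_1+\delta^2p^2\,\Gamma_2,\tag{10}$$

where

$$\Gamma_1=p\,\mathbb E_{\pi\otimes\mu_X}\big[L_{\eta\eta'}(\rho(X'))-L_{\eta\eta'}(q)\big],$$

$$\Gamma_2=\mathbb E_{\pi\otimes\pi}\big[L_{\eta\eta'}(q)-2L_{\eta\eta'}(\rho(X'))+L_{\eta\eta'}(q_1)\big].$$

Since $\mathbb E_\pi\eta=0$, we may replace $L_{\eta\eta'}(\rho(X'))$ by $\chi(\rho(X'))$ in both expressions. Put

$$J=\mathbb E_{\pi\otimes\pi}\,\varphi\big(q(X,X')/\rho(X')\big).$$

**The first-order term.** Apply the lower bound in (6) at the point $\rho(X')$. The linear term has mean zero given $X'$. Using $p\pi\le\mu_X$, we get

$$\Gamma_1\le\mathbb E[w\eta s]-\frac p2\,\mathbb E_{\pi\otimes\mu_X}\varphi\big(q/\rho(X')\big)\le\tau e-\frac{p^2J}2.$$

**The second-order term.** With all expectations under $\pi\otimes\pi$,

$$\Gamma_2=\big[\mathbb E\chi(q)-\mathbb E\chi(\rho)\big]+\big[\chi(\bar q)-\mathbb E\chi(\rho)\big]+\mathbb E[\eta\eta'\psi(q)]+\big[\mathbb EL_{\eta\eta'}(q_1)-\chi(\bar q)\big].$$

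The first term is at most $J$ by (6). The second is nonpositive by Jensen's inequality.

For the third term, (9) lets us drop the linear part of $\psi$. We then use $\mathbb E_\pi\eta=0$, the bound (7), and (8) with $a=\kappa^2|\eta\eta'|/4$:

$$\mathbb E[\eta\eta'\psi(q)]\le\mathbb E\big[\eta\eta'\big(\psi_1(q)-\psi_1(\rho(X'))\big)\big]\le\frac12\,\mathbb E\Big[|\eta\eta'|\,\Big|\log\frac q{\rho(X')}\Big|\Big]\le\frac{2J}{\kappa^2}+\frac{\kappa^2V^2}8.$$

For the fourth term, note that $\mathbb EL_{\eta\eta'}(\bar q)=\chi(\bar q)$ and $\mathbb E[\eta\eta'L'_{\eta\eta'}(\bar q)]=\psi'(\bar q)V^2$. By (6)–(8), this term is at most

$$-\frac\kappa2\,\bar q\,\psi'(\bar q)V^2+\frac{\kappa^2V^2}4\le-\frac{\kappa^2V^2}4.$$

Altogether, $\Gamma_2\le(1+2/\kappa^2)J-\kappa^2V^2/8$.

**Conclusion.** Since $\delta(1+2/\kappa^2)\le1$, the terms of (10) containing $J$ have a nonpositive sum. Using $2\delta e\le1$ and $pV\ge e^2$, we obtain

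$$\frac{\kappa^6e^4}{72}\le\mathcal L_d(q)-\mathcal L_d^*+\tau.$$

This implies (2), because $(72\cdot2^6)^{1/4}<9$. ∎

### A.4 Verification of Example 3.5

The kernel $(1+\|v-v'\|^2/M)^{-1}$ is a mixture of Gaussian kernels. It therefore has a feature map $\Phi$ with unit norms, and

$$\frac{Mq}{M+q}=\frac M2\,\|\Phi(f(x))-\Phi(f(x'))\|^2.$$

Taking $r=1/(2M)$ shows that $T_Mq\in\mathcal Q$.

For $\ell_{+1}$, inequality (3) follows from $T_Mq\le q+1/M$ and $0\le\ell_{+1}'\le1/u$. For $\ell_{-1}$, it follows from $T_Mq\ge\min\{q,l\}/(1+l/M)$ and $-1\le q\ell_{-1}'(q)\le0$. ∎

## B Proofs for Section 4

Put $\mathcal A_C=\{A\in\mathcal A:D_{\rm ld}(A)\le C\}$, and let $A_+$ be the positive part of $A-2I$. Since $a-2\le2\varphi(a)$ for $a\ge2$,

$$A_+\preceq A\preceq2I+A_+,\qquad \operatorname{tr}A_+\le2D_{\rm ld}(A).\tag{11}$$

We use symmetrization, Rademacher contraction, and the bound $c\sqrt{V/N}$ on the Rademacher complexity of a class of VC dimension $V$ on $N$ points. The letter $c$ denotes positive constants that may change between occurrences.

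### B.1 Uniform convergence on LogDet balls

Write $U_A(v)=(1+\langle v,Av\rangle)^{-1/2}$. Let $G_{\pm1}:[0,1]\to[-L,L]$ be $L$-Lipschitz.

**Lemma B.1.** *Let $Q$ be the law of a pair $(v,y)$, where $v\in\mathcal H$ is bounded and $y\in\{-1,+1\}$. Let $\xi_j$ be the eigenvalues of $\mathbb E[v\otimes v]$, and put $d_Q(C)=\sum_j\min\{1,C\xi_j\}$. If $Q_N$ is the empirical law of $N\le C$ independent draws, then*

$$\mathbb E\sup_{A\in\mathcal A_C}\big|(Q_N-Q)\,G_y(U_A(v))\big|\le cL\Big(\frac{1+d_Q(C)}N\Big)^{1/4},$$

*with $c$ universal.*

*Proof.* Put $\Delta=(1+d_Q(C))/N$. We may assume $\Delta\le1$. Let $P$ project onto the eigenvectors with $C\xi_j>\sqrt\Delta$, and put $v^\perp=v-Pv$. Then

$$\operatorname{rank}P\le N\sqrt\Delta,\qquad \mathbb E\|v^\perp\|^2\le\frac{d_Q(C)}C\le\Delta,\qquad \sup_{\|\theta\|^2\le C}\mathbb E\langle\theta,v^\perp\rangle^2\le\sqrt\Delta.$$

*Leading directions.* We have $U_A(Pv)=\mathbb E_\zeta\, e^{-\langle\zeta,Pv\rangle^2/2}$, where $\zeta$ is centered Gaussian with covariance $PAP$. So this function is a mixture of indicators of slabs in the range of $P$. Slabs have VC dimension at most $c(1+\operatorname{rank}P)$. Symmetrization and contraction then bound the expected uniform deviation of $G_y(U_A(Pv))$ by $cL\Delta^{1/4}$.

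*Remaining directions.* Put $H_\theta(v)=\min\{1,|\langle\theta,v^\perp\rangle|\}$. Then $QH_\theta\le\Delta^{1/4}$ whenever $\|\theta\|^2\le C$. Symmetrization and contraction give

$$\mathbb E\sup_{\|\theta\|^2\le C}Q_NH_\theta\le\Delta^{1/4}+2\sqrt{C\,\mathbb E\|v^\perp\|^2/N}\le3\Delta^{1/4}.\tag{12}$$

Now let $\zeta$ be centered Gaussian with covariance $A_+$, so that $\mathbb E\|\zeta\|^2\le2C$. A standard normal variable $g$ satisfies $\mathbb E\min\{1,|g|\}\ge1/2$. Hence, by (11),

$$|U_A(v)-U_A(Pv)|\le\min\{1,\|A^{1/2}v^\perp\|\}\le\sqrt2\,\|v^\perp\|+2\,\mathbb E_\zeta H_\zeta(v).$$

Also $H_\zeta\le(1+\|\zeta\|/\sqrt C)H_\theta$ for $\theta=\sqrt C\,\zeta/\|\zeta\|$. So under either $Q$ or $Q_N$, the mean of the left side is at most $\sqrt2$ times the mean of $\|v^\perp\|$ plus five times the largest mean of $H_\theta$ over $\|\theta\|^2\le C$. This bound does not depend on $A$, and its expectation is at most $c\Delta^{1/4}$. ∎

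**Lemma B.2.** *Let $K\ge1$. Consider the means of $G_{YY'}(U_A(X-X'))$ over the population, over all training pairs, and over $E$. For any two of them, the expected supremum over $\mathcal A_{Km}$ of their absolute difference is at most $cL(K\Delta_n)^{1/4}$.*

*Proof.* The mean over all training pairs is an average of means over $N=\min\{m,\lfloor n/2\rfloor\}$ disjoint pairs (Hoeffding, 1963). The law $Q$ of $(X-X',YY')$ has $d_Q(Km)\le2K\mathcal N(m)$. Jensen's inequality and Lemma B.1 therefore compare the first two means.

For the last two, condition on the sample and let $\widehat Q$ be the uniform law on its pairs. Generate $E$ by drawing $m$ pairs independently and then completing the distinct ones to a uniformly random set of size $m$. By symmetry, the mean over $E$ is the conditional expectation of the mean over the independent draws. So Lemma B.1 applies with $Q=\widehat Q$ and $N=m$. Finally, $d_{\widehat Q}$ is a concave function of the second-moment operator, which gives $\mathbb E\,d_{\widehat Q}(Km)\le d_Q(Km)$. ∎

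### B.2 Proof of Proposition 4.2

**Approximation.** It suffices to show that $\inf_{A\in\mathcal A}\mathcal L_d(q_A)=\mathcal L_d^*$. Fix $q\in\mathcal Q$.

Regularity implies that $\mu_X$ has no atoms. Split the input space into $N$ cells of equal mass, and map $x$ to $\sqrt{r(x)}$ times a basis vector indexed by its cell. The resulting squared distance differs from $r(x)+r(x')$ by at most $2\mathbb E[r]/N$ in $L^1$.

Next truncate $F$ to finitely many coordinates, and approximate every coordinate of both maps in $L^2$ by an affine function. This gives finite-rank linear maps $W_j$ with $\|W_j(x-x')\|^2\to q$ in $L^1(\mu_X\otimes\mu_X)$.

Let $P_j\uparrow I$ be finite-rank projections, and fix $\varepsilon\in(0,1)$. The operator $A_j=W_j^*W_j+\varepsilon P_j+I-P_j$ lies in $\mathcal A$ and satisfies $A_j\succeq\varepsilon I$. Moreover $q_{A_j}\to q+\varepsilon\|x-x'\|^2$ in $L^1$.

The loss $\ell_{+1}$ is Lipschitz. The loss $\ell_{-1}(q_{A_j})$ is dominated by the integrable function $\ell_{-1}(\varepsilon\|x-x'\|^2)$. Therefore

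$$\lim_j\mathcal L_d(q_{A_j})=\mathcal L_d\big(q+\varepsilon\|x-x'\|^2\big)\le\mathcal L_d(q)+4\varepsilon/u.$$

**Estimation.** The losses $\ell_{\pm1}(T_Mq)$ lie in $[0,B_M]$ with $B_M\le cM$. In terms of $U=(1+q)^{-1/2}$,

$$\frac{Mq}{M+q}=\frac{M(1-U^2)}{1+(M-1)U^2},$$

so these losses are $cM^3$-Lipschitz in $U$.

Let $\widehat{\mathcal L}$ denote the mean loss over $E$. Put $K=\max\{1,\gamma B_M\}$ and $\Xi=\sup_{A\in\mathcal A_{Km}}|\mathcal L_d(T_Mq_A)-\widehat{\mathcal L}(T_Mq_A)|$. We claim that

$$\mathcal L_d(T_M\widehat q)\le\widehat{\mathcal L}(\widehat q)+\frac{D_{\rm ld}(\widehat A)}{\gamma m}+\frac{l+1/u}M+\Xi.$$

If $\widehat A\in\mathcal A_{Km}$, this follows from (3). Otherwise the second term already exceeds $B_M$.

By optimality in (4), the first two terms together have expectation at most $\mathcal L_d^*+\alpha(m)$. Lemma B.2 gives $\mathbb E\,\Xi\le cM^4\Delta_n^{1/4}$. ∎

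### B.3 Proof of Theorem 4.3

We first show that the SVM can imitate a thresholded energy score, with a norm that depends on neither the metric nor the distribution.

**Lemma B.3.** *For each $M\ge1$ there is $B(M)<\infty$, depending only on $M,u,l,k$, with the following property. Let $f$ be any representation into $\mathcal H$, let $b\in\mathbb R$, and put $s(v)=-\mathbb E[Y'\psi(T_M\|v-f(X')\|^2)]$. There are $g$ with $\|g\|\le B(M)$ and $b_0\in\mathbb R$ such that*

$$\sup_v\big|g(v)+b_0-\operatorname{clip}\big(M(s(v)-b)\big)\big|\le1/M.$$

*Proof.* The function $\psi\circ T_M$ is continuous on $[0,\infty]$. In particular it is bounded, so we may restrict $b$ to a bounded interval.

By the Weierstrass theorem, approximate $t\mapsto\operatorname{clip}(Mt)$ by a polynomial on the relevant bounded interval. Then approximate $\psi(T_Mq)$ uniformly by a polynomial in $e^{-q}$. The target is now within $1/(2M)$ of a polynomial in the functions $\mathbb E[Y'e^{-j\|v-f(X')\|^2}]$. Its degree and coefficients, and the indices $j$, are bounded in terms of $M,u,l$.

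A product of $e^{-i\|v-a\|^2}$ and $e^{-j\|v-a'\|^2}$ equals a number in $(0,1]$ times $e^{-(i+j)\|v-a''\|^2}$ for some $a''$. The polynomial therefore has the form

$$b_0+\sum_{j=1}^{J}\int e^{-j\|v-a\|^2}\,\pi_j(da),$$

where the signed measures $\pi_j$ have total variations summing to at most $V$. Both $J$ and $V\ge1$ depend only on $M,u,l$.

Put $I_j=[j,\,j+1/(2MV)]$ and $k_j(q)=\Lambda(I_j)^{-1}\int_{I_j}e^{-tq}\Lambda(dt)$. Then $|k_j(q)-e^{-jq}|\le1/(2MV)$ for all $q\ge0$.

The kernel with profile $k-\Lambda(I_j)k_j$ is positive semidefinite. By the inclusion theorem of Aronszajn (1950), $k_j(\|\cdot-a\|^2)$ thus lies in the RKHS of $k$, with norm at most $\Lambda(I_j)^{-1/2}$. Replacing each Gaussian by $k_j$ proves the lemma with $B(M)=V\max_{j\le J}\Lambda(I_j)^{-1/2}$. ∎

**Uniform convergence for the classifier.** The hypotheses of the theorem give $\Delta_n\to0$. Fix $K\ge1$ and $B$. Consider the functions $\operatorname{clip}(g(A^{1/2}x)+b)$ with $A\in\mathcal A_{Km}$ and $\|g\|\le B$. We may assume $|b|\le B+1$. With independent signs $\epsilon_i$, their Rademacher complexity is at most

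$$\frac{B+1}{\sqrt n}+B\Big(\mathbb E\sup_{A\in\mathcal A_{Km}}\frac1{n^2}\sum_{i,j}\epsilon_i\epsilon_j\,k(q_A(X_i,X_j))\Big)^{1/2}.$$

The diagonal terms contribute $1/n$. The profile $k$ is a continuous function of $U\in[0,1]$, and hence a uniform limit of Lipschitz functions. Apply Lemma B.2 with the signs $\epsilon_i$ as labels, so that the population mean is zero. It follows that the complexity tends to zero.

Comparison with $A=I$ in (4) gives $\mathbb E D_{\rm ld}(\widehat A)\le\gamma m\,\mathcal L_d(q_I)$. So $\widehat A\in\mathcal A_{Km}$ except with probability $O(1/K)$. Consequently the empirical and population means of $1-Y\operatorname{clip}(g(\widehat A^{1/2}X)+b)$ differ by $o(1)$ in expectation, uniformly over $\|g\|\le B$ and $b$.

**Comparison.** Fix $M$ and $\lambda$. The SVM solution has norm at most $\sqrt{2/\lambda}$. Let $h$ be its clipped score, and let $s$ be the energy score of $T_M\widehat q$.

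Choose $b$ within $1/M$ of the infimum defining $e_{1/M}(T_M\widehat q)$, and put $h_0=\operatorname{clip}(M(s-b))$. Then

$$\mathbb E_X\big[|\eta|-\eta h_0\big]\le2e_{1/M}(T_M\widehat q)+2/M.$$

The comparator from Lemma B.3 is uniformly within $1/M$ of $h_0$. So its hinge loss exceeds its clipped loss by at most $1/M$. The clipped loss of any score is at most its hinge loss. Optimality of the SVM and uniform convergence now give

$$R_{01}(h)-R_{01}^*\le\mathbb E_X\big[|\eta|-\eta h\big]\le2e_{1/M}(T_M\widehat q)+\frac4M+\frac{\lambda B(M)^2}2+\varepsilon_n,$$

where $\mathbb E\varepsilon_n\to0$. Take expectations, and apply (2), Jensen's inequality and (5). This yields

$$\limsup_n\mathcal E_n(\lambda)\le\omega(\lambda):=\inf_{M\ge1}\Big\{c(u,l)\,M^{-1/4}+\frac{\lambda B(M)^2}2\Big\}.$$

The right side tends to zero with $\lambda$. ∎

### B.4 Memorization

**Lemma B.4.** *Suppose $\mathbb P(Y=-1)>0$, and let $I_n\ge n$ satisfy $m_n/I_n\to\infty$ along a sequence of sample sizes. Let $\Omega_n$ be the event that some $\theta$ with $\|\theta\|^2\le I_n$ satisfies $\langle\theta,X_i\rangle=Y_i$ for all $i$. There are $c_1,c_2,r_0>0$, depending only on $u,l,k$, such that for each fixed $\lambda>0$ the following hold on $\Omega_n$, outside an event of probability $o(1)$.*

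1. *$\operatorname{tr}\widehat A_+\le c_1I_n$.*
2. *For some index $a$, all but $o(n)$ negative examples satisfy $\widehat q(X_i,X_a)\le l$.*
3. *For all but $c_2\lambda n$ indices $i$, the SVM predicts $Y_i$ at every $x$ with $\widehat q(x,X_i)\le r_0$.*

*Proof.* Let $P$ project onto the span of the data. We may assume $P\theta=\theta$. With $\varepsilon=\min\{1,u/4\}$, the operator

$$A^\circ=\varepsilon P+I-P+(l/4)\,\theta\otimes\theta$$

has zero loss on every training pair, and $D_{\rm ld}(A^\circ)\le n\varphi(\varepsilon)+lI_n/4$. Hence $D_{\rm ld}(\widehat A)\le cI_n$ and $\widehat{\mathcal L}(\widehat q)\le cI_n/(\gamma m)\to0$. Claim 1 follows from (11).

Put $u'=(2u+l)/3$ and $l'=(u+2l)/3$. Call a pair *bad* if it has equal labels and $\widehat q>u'$, or different labels and $\widehat q<l'$. The functions $\min\{1,\ell_{+1}/\ell_{+1}(u')\}$ and $\min\{1,\ell_{-1}/\ell_{-1}(l')\}$ dominate the indicator of badness and are Lipschitz in $U$. Their mean over $E$ tends to zero.

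Apply Lemma B.1 conditionally on the sample, as in the proof of Lemma B.2, with $N=m$ and $C=\max\{m,cI_n\}$. Since $d_{\widehat Q}(C)\le n=o(m)$, only $o(n^2)$ of all training pairs are bad. A positive fraction of the examples are negative, so some negative example $X_a$ belongs to only $o(n)$ bad pairs. This proves claim 2.

Put $B_0=2/(k(u')-k(l'))$. The score

$$-B_0\Big(k(\widehat q(x,X_a))-\frac{k(u')+k(l')}2\Big)$$

has an RKHS part of norm $B_0$. Its margin is at least one on all but $o(n)$ examples, and its hinge loss never exceeds $1+B_0$. So the optimal SVM objective is eventually at most $\lambda B_0^2$.

The SVM solution therefore has $\|g\|\le\sqrt2B_0$, and it has margin at least $1/2$ on all but $2\lambda B_0^2n$ examples. Finally,

$$|g(v)-g(v')|\le2B_0\sqrt{1-k(\|v-v'\|^2)}.$$

This is less than $1/2$ when $\|v-v'\|^2\le r_0$, for a suitable $r_0$. Claim 3 follows. ∎

### B.5 Proof of Theorem 4.4

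If $m_n=O(n)$, then $\mathcal N(m_n)=o(m_n)=o(n)$ and Theorem 4.3 applies. Suppose instead that $\limsup m_n/n=\infty$.

**The distribution.** Let $L\ge2$ be a constant to be chosen below. Pick sample sizes $n_j$ with

$$m_{n_j}\ge jL^jn_j,\qquad n_{j+1}\ge4jn_j^2.$$

Let $N_j$ be the power of two in $[Ln_j,2Ln_j)$. The *cells of level $j$* are the $N_j$ equal dyadic subintervals of $[0,1)$. Let $Z$ be uniform on $[0,1)$. With orthonormal vectors $e_{j,i}$, put

$$X=\sum_{j\ge1}L^{-j/2}e_{j,\lfloor N_jZ\rfloor}.$$

Let $Y$ be independent of $Z$, with $\mathbb P(Y=-1)=1/4$. The Bayes rule always predicts $+1$.

We have $\|X\|\le1$, and every dyadic step function of $Z$ is linear in $X$. Also $\|X-X'\|^2\ge L^{-j}$ except with probability $1/N_j$. Hence the distribution is regular.

**Interpolation.** Take $n=n_j$. The expected number of examples that share a level-$j$ cell with another example is at most $n/L$. So with probability at least $3/4-o(1)$, all of the following hold:

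- at most $4n/L$ examples share a level-$j$ cell;
- no two examples share a level-$(j+1)$ cell;
- at least $n/5$ labels are negative.

On this event, fit each unshared example with its level-$j$ coordinate and each shared example with its level-$(j+1)$ coordinate. The resulting interpolant has squared norm at most $I_n:=5nL^j$. Since $m_n/I_n\ge j/5$, Lemma B.4 applies.

**Errors spread to whole cells.** Let $X_i^{\rm f}$ be the part of $X_i$ at levels above $j$. These vectors are orthogonal, with squared norms at most $2L^{-j-1}$. By (11) and claim 1,

$$\sum_i\langle X_i^{\rm f},\widehat AX_i^{\rm f}\rangle\le2L^{-j-1}\big(2n+5c_1nL^j\big)\le\frac{(4+10c_1)\,n}L.$$

Choose $L$ so large that at most $n/20$ examples either share a level-$j$ cell or have $\langle X_i^{\rm f},\widehat AX_i^{\rm f}\rangle>r_0/2$. This choice depends only on $u,l,k$.

Suppose $c_2\lambda\le1/20$. Then at least $n/10$ negative examples avoid these exceptions and those of claim 3. Let $X_i$ be one of them. Let $x$ lie in its level-$j$ cell, but in no occupied cell of level $j+1$. Then $x^{\rm f}$ is orthogonal to the data, so for large $j$,

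$$\widehat q(x,X_i)=\|x^{\rm f}\|^2+\langle X_i^{\rm f},\widehat AX_i^{\rm f}\rangle\le r_0.$$

The SVM therefore predicts $-1$ on a set of measure at least

$$\frac n{10N_j}-\frac n{N_{j+1}}\ge\frac1{20L}-o(1).$$

Since $\eta\equiv1/2$, we obtain $\limsup_n\mathcal E_n(\lambda)\ge3/(160L)$ for every $\lambda\le1/(20c_2)$. ∎

### B.6 Proof of Theorem 4.5

Put $s=\nu+d/2$. Up to equivalence of norms, $\mathcal H=H^s(\mathbb R^d)$, with $\langle\theta,X\rangle=\theta(Z)$. Let $|\theta|_{s,Q}$ be the top-order Sobolev–Slobodeckij seminorm on a cube $Q$. Its squares over disjoint cubes sum to at most $c\|\theta\|^2$. Rescaling a cube of side $h$ to the unit cube multiplies its square by $h^{2\nu}$.

We use two standard facts on the unit cube. First, every $\theta$ is within $c|\theta|_s$ in $H^s$ of a polynomial of degree less than $s$ (Dupont & Scott, 1980). Second, $H^s$ embeds in the Hölder space of any exponent $\varsigma\in(0,\min\{1,\nu\})$.

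**Part (a).** Smooth functions are dense in $L^2$. Also $|Z-Z'|\le c\|X-X'\|$, because each coordinate function extends to an element of $\mathcal H$. So $\mu$ is regular.

Partition $[0,1]^d$ into cubes of side $h$. Require $\theta$ to be orthogonal, on every cube, to the polynomials of degree less than $s$. These $O(h^{-d})$ linear conditions imply $\mathbb E\theta(Z)^2\le ch^{2s}\|\theta\|^2$. The min–max principle gives $\sigma_j\le cj^{-\beta}$, and so $\mathcal N(m)\le cm^{1/\beta}$. Theorem 4.3 now applies.

**Part (b): interpolation.** The budget condition forces $\beta<2$, that is, $2\nu<d$. Let $\delta_i$ be the distance from $Z_i$ to its nearest neighbor, truncated at one. From $\mathbb P(\delta_i\le t)\le cnt^d$ for $t<1$ and $2\nu<d$, we get $\mathbb E\delta_i^{-2\nu}\le cn^{2\nu/d}$.

Place at $Z_i$ a rescaled smooth bump of radius $\delta_i/3$ and height $Y_i$. Its squared norm is at most $c\delta_i^{-2\nu}$. The supports are disjoint, so at most two bumps contribute to any difference in the Slobodeckij seminorm. The sum of the bumps thus has squared norm at most $c\sum_i\delta_i^{-2\nu}$. By Markov's inequality, $\mathbb P(\Omega_n)\ge1/2$ with $I_n=cn^\beta$, and Lemma B.4 applies.

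**A local inequality.** Fix small disjoint closed balls $O_1,\dots,O_p$ inside the unit cube, such that any choice of one node in each is unisolvent for polynomials of degree less than $s$. By compactness, the values at the nodes bound the coefficients uniformly over these choices.

Let $Q$ be a cube of side $h$, with one node $z_i$ in the rescaled copy of each $O_i$. Split $\theta$ into its approximating polynomial and a remainder, and apply the Hölder embedding to the remainder. This gives, for $z\in Q$,

$$|\theta(z)-\theta(z_1)|^2\le c\Big(\frac{|z-z_1|}h\Big)^{2\varsigma}\Big(\sum_{i=1}^p|\theta(z_i)-\theta(z_1)|^2+h^{2\nu}|\theta|_{s,Q}^2\Big).\tag{13}$$

**Many cubes contain errors.** Use a grid of side $h=1/\lceil n^{1/d}\rceil$ inside the noisy subcube. Call a grid cube *rich* if each of its $p$ balls contains a negative example. Each cube is rich with probability bounded below. Changing one example changes the number of rich cubes by at most two. By the bounded differences inequality, there are at least $c_3n$ rich cubes with probability $1-o(1)$. Choose $p$ such examples as the nodes of each rich cube.

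Write $\widehat A_+=\sum_j\theta_j\otimes\theta_j$. Claim 1 gives $\sum_j\|\theta_j\|^2\le cn^\beta$. Since $h^{2\nu}n^\beta\le n$, there is a constant $c_4$ such that all but $c_3n/4$ cubes satisfy

$$h^{2\nu}\sum_j|\theta_j|_{s,Q}^2\le c_4.$$

Take $\lambda\le\lambda_0:=c_3/(4c_2)$, and also discard every cube with a node that is exceptional in claim 2 or claim 3. For large $n$, at least $c_3n/4$ rich cubes remain.

Let $x(z)$ denote the feature vector of $z$. In a remaining cube, claim 2 and $\widehat A_+\preceq\widehat A$ give $\sum_j|\theta_j(z_i)-\theta_j(z_1)|^2\le4l$ for each node. Summing (13) over $j$ and using (11), we obtain

$$\widehat q(x(z),x(z_1))\le2\|x(z)-x(z_1)\|^2+c\,(|z-z_1|/h)^{2\varsigma}.$$

The first term tends to zero uniformly. So the right side is at most $r_0$ whenever $|z-z_1|\le c_5h$, for a constant $c_5>0$ independent of $\lambda$.

By claim 3, the SVM predicts $-1$ on all these neighborhoods. Their total probability is at least $cnh^d\ge c'>0$, and on them $\eta$ is bounded below by a positive constant. This happens with probability at least $1/2-o(1)$, which proves (b). ∎

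### B.7 Verification of Remark 4.6

With hard constraints, the loss over $E$ is zero and $D_{\rm ld}(\widehat A)\le D_{\rm ld}(A^\circ)$. The proof of Lemma B.4 then needs only $m_n/n\to\infty$, and Appendix B.6 applies when $2\nu<d$.

Suppose the hard constraints cover all pairs. Let $v,v'$ be independent draws from any law on the transformed positive examples, and let $w,w'$ be independent draws from any law on the transformed negative examples. Then

$$\|\mathbb Ev-\mathbb Ew\|^2=\mathbb E\|v-w\|^2-\tfrac12\mathbb E\|v-v'\|^2-\tfrac12\mathbb E\|w-w'\|^2\ge l-u.$$

The two convex hulls are thus at distance at least $\sqrt{l-u}$. So some affine score with slope at most $2/\sqrt{l-u}$ has zero hinge loss. Using it as the comparator proves claim 3 of Lemma B.4 for the affine SVM.

Finally, assume the hypotheses of Theorem 4.3. The affine SVM has score $\langle\theta,x\rangle+b$ with $\|\theta\|^2\le2\|\widehat A\|/\lambda$. By (11) and Appendix B.3, this is $O(m)$ in probability. Split $X-\mathbb EX$ as in Lemma B.1, with $C=Km$ and $\Delta=K\Delta_n$. The clipped leading part is an affine image of a mixture of halfspace indicators in dimension $\operatorname{rank}P$. The remainder is bounded as in (12). Both contributions to the generalization gap tend to zero. ∎
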